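\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{A Counting Proof of the Bluff Equilibrium in Sequential Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In sequential allocation, agents submit rankings of indivisible items and are
then served in a fixed sequence of turns. Aziz, Goldberg and Walsh proved that
the ``bluff profile'' is a pure Nash equilibrium of this game, for any number of
agents, any picking sequence, and all additive utilities consistent with the
agents' ordinal preferences. We give a self-contained proof in a few lines. We
sort the bundle of a deviating agent by the bluff order, and one count shows that
it is no better, item for item, than the bundle he had. The count is known from
work on two-agent manipulation. Applying it directly removes the best-response
theory and the exchange argument used in earlier proofs. The proof extends to
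responsive utilities. Its first step also gives a short proof that the
``crossout profile'' is an equilibrium for two agents with additive utilities.
\end{abstract}

\section{Introduction}

Taking turns is among the most familiar ways of dividing indivisible items. In
\emph{sequential allocation}~\cite{BL11,KC71}, a picking sequence such as $1212$
says who holds each turn, and the holder receives the remaining item that he ranks
highest. We consider the one-shot game in which all rankings are submitted in
advance. Truthful reports need not be in equilibrium, since an agent can gain by
postponing an item that nobody else is about to take.

Aziz, Goldberg and Walsh~\cite{AGW17} showed that the truthful \emph{outcome} is
nevertheless always an equilibrium outcome. In their \emph{bluff profile},
everybody ranks the items in the order in which truthful agents would pick them.
Their main theorem states that this profile is a pure Nash equilibrium (PNE) for
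all additive utilities consistent with the true rankings. They first treat
lexicographic utilities by induction. They then merge the non-deviating agents
into one, and invoke a theorem of Bouveret and Lang~\cite{BL14}: against a single
opponent, the bundle obtained by a best response depends only on ordinal
preferences. (This is valid for one opponent, though not for
several~\cite{ABLM17}.) Ties between items were later handled by additional
arguments~\cite{AAB26,ABF24}.

The closest work, and the simplest earlier proof that we know of, is due to
Amanatidis, Birmpas, Lazos, Leonardi and
Reiffenh\"auser~\cite[Theorem~3.2]{ABL25}. They consider round-robin sequences and
cancelable utilities, which generalize additive ones. They compare the picks of
the deviating agent with his bluff picks, round by round. At the last round where
the comparison fails, they find an earlier pick to exchange with the offending
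one, build a new report, and trace the mechanism on that report to check that the
bundle is unchanged. They repeat this until every comparison holds.

\paragraph{Results.}
We prove the theorem of Aziz, Goldberg and Walsh in full, for any number of agents
and any picking sequence (Section~\ref{sec:bluff}). The point is that the
deviator's items need not be rearranged step by step. Once they are listed in the
bluff order, his $j$-th item is no better than his $j$-th truthful pick, and one
count shows this. No special utilities, auxiliary reports or facts about best
responses are needed, and no outside result is used.

The ingredients have precedents. Comparing the two bundles item by item, through
availability in the truthful run, is the plan of~\cite{ABL25}. The count is the
easy direction of Bouveret and Lang's analysis of the bundles attainable against
one opponent~\cite{BL11}; see also the proof of Lemma~1 in~\cite{ABLM17}. Our
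contribution is to notice that this count, applied to the bluff order, already
supplies the whole comparison.

We add two short supplements, on which the main proof does not depend. The theorem
extends to responsive utilities, which recovers the result of~\cite{ABL25} for
cancelable utilities. In Section~\ref{sec:crossout} we reprove another theorem
of~\cite{AGW17}, that the crossout profile is a PNE for two agents with additive
utilities.

\section{Preliminaries}

There are $n$ agents and a set $O$ of $m$ items. Agent $i$ has a true strict
ranking $\succ_i$ of $O$. A \emph{picking sequence} assigns each of the turns
$1,\ldots,m$ to an agent. Every agent reports a strict ranking of $O$, and at each
of his turns he receives the first item of his report that is still available. The
\emph{truthful run} is the execution in which every agent $i$ reports $\succ_i$.

A utility function $u_i\colon O\to\mathbb{R}$ is \emph{consistent} with $\succ_i$
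if $o\succ_i o'$ implies $u_i(o)\ge u_i(o')$. This includes the utilities
of~\cite{AGW17}, which are positive and have no ties. Except in
Corollary~\ref{cor:responsive}, utilities are \emph{additive}: a bundle $S$ is
worth $\sum_{o\in S}u_i(o)$ to agent $i$. A profile of reports is a \emph{PNE} if
no agent can obtain a bundle of greater utility by changing only his own report.

\begin{example}\label{ex:truthful}
Take the sequence $1212$ and the true rankings
\[
  \succ_1:\quad a,b,c,d \qquad\qquad \succ_2:\quad b,d,c,a.
\]
The truthful run allocates $a,b,c,d$ in this order, so agent~1 receives $\{a,c\}$.
By reporting $b,a,c,d$ he would receive $\{a,b\}$. Thus the truthful profile is
not a PNE when $u_1(b)>u_1(c)$.
\end{example}

\section{The Bluff Profile}\label{sec:bluff}

The profile of~\cite{AGW17} is easiest to describe after renaming the items.

\begin{quote}
\emph{Give the name $t$ to the item allocated at turn $t$ of the truthful run. In
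the bluff profile, every agent reports $1,2,\ldots,m$.}
\end{quote}

Computing the profile takes one run of the mechanism, and hence linear time. Under
these reports item $t$ is again allocated at turn $t$, so the outcome is the
truthful one.

\begin{theorem}[Aziz, Goldberg and Walsh~\cite{AGW17}]\label{thm:bluff}
For any number of agents and any picking sequence, the bluff profile is a PNE for
all additive utilities consistent with the true rankings.
\end{theorem}

\begin{proof}
Let agent $i$ hold turns $t_1<\cdots<t_k$, so that the bluff profile gives him
items $t_1,\ldots,t_k$. Suppose that he alone changes his report, and list the
items he then receives in increasing order as $s_1<\cdots<s_k$.

Only $t-1$ items are gone before turn $t$, and the others report $1,\ldots,m$. So
\begin{equation}\label{eq:key}
  \text{if another agent holds turn $t$, he takes one of the items $1,\ldots,t$.}
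\end{equation}
Fix $j\in\{1,\ldots,k\}$. The other agents hold all but $j-1$ of the turns before
$t_j$. By~\eqref{eq:key}, at these turns they take all but $j-1$ of the items
numbered below $t_j$. Agent $i$ therefore receives at most $j-1$ such items, which
means that
\begin{equation}\label{eq:sorted}
  s_j\ge t_j.
\end{equation}
Hence, in the truthful run, item $s_j$ was still available at turn $t_j$, when
agent $i$ chose item $t_j$. So $u_i(s_j)\le u_i(t_j)$. Summing over $j$ shows that
he has not gained.\qed
\end{proof}

It matters that the items are sorted by name rather than by the time at which the
deviator picks them.

\begin{example}
In Example~\ref{ex:truthful}, items $a,b,c,d$ are renamed $1,2,3,4$, and agent~1
has $(t_1,t_2)=(1,3)$. If he deviates from the bluff profile to $4,2,1,3$, he picks
item~4 and then item~2. His second pick has improved, so a turn-by-turn comparison
fails. This is the situation that the exchanges in~\cite{ABL25} repair. Sorting
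gives $(s_1,s_2)=(2,4)$ at once, and indeed he prefers item~1 to item~2 and item~3
to item~4.
\end{example}

Additivity was used only in the last sentence of the proof. Call a utility
function $v_i\colon 2^O\to\mathbb{R}$ \emph{responsive} to $\succ_i$ if
$v_i(R\cup\{o\})\ge v_i(R\cup\{o'\})$ whenever $o\succ_i o'$ and
$R\subseteq O\setminus\{o,o'\}$.

\begin{corollary}\label{cor:responsive}
For any number of agents and any picking sequence, the bluff profile is a PNE for
all utilities responsive to the true rankings.
\end{corollary}

\begin{proof}
Keep the notation above. Starting from $\{s_1,\ldots,s_k\}$, replace $s_j$ by
$t_j$ for $j=1,\ldots,k$ in this order. At step $j$, the rest of the bundle is
$\{t_1,\ldots,t_{j-1},s_{j+1},\ldots,s_k\}$, which by~\eqref{eq:sorted} contains
neither $t_j$ nor $s_j$. Since $s_j$ was available when $i$ truthfully chose
$t_j$, either $t_j=s_j$ or $t_j\succ_i s_j$. So no step lowers $v_i$, and the last
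step yields the bluff bundle.\qed
\end{proof}

A function $v_i$ is \emph{cancelable} if $v_i(S\cup\{g\})>v_i(T\cup\{g\})$ implies
$v_i(S)>v_i(T)$ for all $S,T\subseteq O$ and $g\notin S\cup T$. Such a function is
responsive to any ranking of the items by non-increasing singleton value: start
from $v_i(\{o\})\ge v_i(\{o'\})$ and add the items of $R$ to both sides, one at a
time. Corollary~\ref{cor:responsive} therefore contains Theorem~3.2
of~\cite{ABL25}.

\section{The Crossout Profile}\label{sec:crossout}

For two agents, Aziz, Goldberg and Walsh~\cite{AGW17} give a second equilibrium.
It is based on the backward procedure that solves the extensive-form game, due to
Kohler and Chandrasekaran~\cite{KC71} for alternating turns (see
also~\cite{KNWX13,LS12}). It too can be described by renaming the items.

\begin{quote}
\emph{For $t=m,m-1,\ldots,1$, the agent who does not hold turn $t$ gives the name
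$t$ to his least preferred unnamed item. In the crossout profile, both agents
report $1,2,\ldots,m$.}
\end{quote}

The argument in~\cite{AGW17} again passes through special utilities and the
theorem of~\cite{BL14}. Observation~\eqref{eq:key} is enough.

\begin{theorem}[Aziz, Goldberg and Walsh~\cite{AGW17}]
For two agents and any picking sequence, the crossout profile is a PNE for all
additive utilities consistent with the true rankings.
\end{theorem}

\begin{proof}
Fix agent $i$ and a turn $t$ of his opponent. Under the crossout profile the
opponent takes item $t$, which by construction is $i$'s least preferred item among
$1,\ldots,t$. If $i$ deviates, then as in~\eqref{eq:key} the opponent still takes
one of the items $1,\ldots,t$ at this turn. Summing over the opponent's turns, the
deviation cannot lower the value under $u_i$ of the opponent's bundle. Agent $i$
receives all the other items, so by additivity he does not gain.\qed
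\end{proof}

\section{Conclusion}

An agent picking at turn $t$ always receives one of the first $t$ items of his
report. When all agents but one report the same ranking, this limits how many
items the remaining agent can obtain from each initial segment of that ranking.
For the bluff order, these limits say that a deviation yields a bundle that is no
better, item for item, than the truthful one. The comparison is purely ordinal,
which explains why a single profile is an equilibrium for all consistent additive
utilities, and indeed for all responsive ones.

\end{document}
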